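# The value of external observation variances for testing survey bias in life stage state-space models: a sharp worst-case exponent of 11/7

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations by Polansky, Newman and Mitchell show that externally estimated observation variances sharpen inference about survey bias in a nonlinear life stage state-space model. We determine how large this gain can be when testing between two values of a bias parameter. Survey variances are independent draws from one distribution, and that distribution and all other parameters are known. Let $N$ be the number of cohorts needed when the variance of each survey is supplied. We construct models, with bounded coefficients of variation and a shrinking bias difference, in which every test without this information needs $N^{11/7}$ cohorts, up to a logarithmic factor. The corresponding exponent for independent observations of a fixed mean is known to be $4/3$. We also prove that $11/7$ is the worst case, provided that the variances and the survival predictors are bounded and the process variances are comparable. If the observation standard deviations span a ratio $\Lambda$, external variances reduce the required number of cohorts by at most the factor $\min(N^{4/7},\Lambda^{8/11})$, up to a power of $\log N$. Neither exponent can be lowered.

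## 1 Introduction

Abundance indices for successive life stages often come from different surveys. Their ratios measure survival only after the relative bias of the surveys has been accounted for. Precision also changes from one survey to the next, and can sometimes be calculated from the sampling design. Supplying such external variances to a state-space model (SSM) is a recognized remedy for weak inference (Knape, Besbeas and de Valpine, 2013).

Polansky, Newman and Mitchell (2021) studied this remedy in a four-stage model of delta smelt. Their simulations drew a separate coefficient of variation (CV) for each survey. Supplying the true CVs reduced the average posterior standard deviation of the juvenile bias from 0.15 to 0.08, and they judged the overall improvement to be modest. That experiment compares two fitted models at one parameter setting. It does not show how large the gain can become, or how much of it a better analysis could recover without external information.

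The closest theory concerns independent Gaussian observations with a common mean and unknown, unequal variances. Chierichetti et al. (2014) showed that not knowing the variances can have a polynomial cost. Pensia, Jog and Loh (2022) and Devroye et al. (2023) analyzed estimators based on medians and modes. The lower bound of Liang and Yuan (2020) and the estimator of Compton and Valiant (2024) settle, up to logarithms, the case where an unknown subset of observations is precise. If that subset is a fraction $1/m$ of the data, matching the accuracy of one precise observation takes about $m$ observations with known variances. Without them it takes about $m^{4/3}$ in the worst case. Later work treats higher dimensions (Diakonikolas et al., 2025) and empirical Bayes estimation (Han, Shetty and Shkrob, 2026). None of these models has a randomly moving latent state.

Here we show that process variation raises the exponent from $4/3$ to $11/7$ and, under the conditions given below, no further. A precise survey of one stage is most useful when it can be matched with a precise survey of another stage before the population has drifted. External variances identify these matches. Without them, the matches must be detected among accidental agreements between imprecise surveys.

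Section 2 defines the model and the two information settings. Section 3 states the results and explains the exponent, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Model description

### 2.1 State process model

We use the model of Polansky et al. (2021). The stages are postlarvae ($PL$), juveniles ($J$), sub-adults ($SA$) and adults ($A$). From a known $n_{A,0}$, the abundances of cohort $t\ge1$ are

$$
n_{PL,t}=\rho_t n_{A,t-1},\quad n_{J,t}=\phi_{PL,t}n_{PL,t},\quad n_{SA,t}=\phi_{J,t}n_{J,t},\quad n_{A,t}=\phi_{SA,t}n_{SA,t}.
$$

The vital rates are independent, with

$$
\log\rho_t\sim \mathcal N(\mu_{R,t},\sigma^2),\qquad \operatorname{logit}\phi_{j,t}\sim \mathcal N(\mu_{j,t},\sigma_j^2).
$$

The linear predictors $\mu_{R,t}$ and $\mu_{j,t}$ may depend on fixed covariates.

### 2.2 Observation model

Each survey has its own log-scale standard deviation $\tau_{j,t}$. These are independent draws from a distribution $G$, independent of the state process. Given the states and the standard deviations, the indices are independent, with

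$$
\log\hat n_{j,t}\sim \mathcal N\big(\log(\psi_jn_{j,t})-\tau_{j,t}^2/2,\ \tau_{j,t}^2\big).
$$

Thus $\psi_j$ is the bias of the stage $j$ survey, and the CV is $(e^{\tau^2}-1)^{1/2}$. Let $\Lambda\in[1,\infty]$ be the ratio of the upper to the lower endpoint of the support of $G$.

Fix reference biases $\psi_j^0$. Put $\psi_j=\psi_j^0e^{\theta a_j}$, where $a_J=1$ and $a_j=0$ for the other stages. Subtracting $\log\psi_j^0+E\log n_{j,t}$ from each log index gives

$$
Y_{j,t}=X_{j,t}+\theta a_j+\varepsilon_{j,t},\qquad \varepsilon_{j,t}\mid\tau_{j,t}\sim \mathcal N(-\tau_{j,t}^2/2,\tau_{j,t}^2),\tag{1}
$$

where $X_{j,t}$ is the centered log abundance.

### 2.3 Observation model formulations

The task is to test $\theta=0$ against $\theta=\delta$ so that the two error probabilities sum to at most $1/2$. All other parameters, including $G$, are known. We compare two sample sizes.

- $N_{Ex}$ is the smallest number of cohorts that suffices when every $\tau_{j,t}$ is supplied. This is Scenario 1 of Polansky et al., with exact external CVs.
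- $N_{In}$ is the smallest number that suffices from the indices alone. Every test is allowed, including any test based on their Scenario 3, which estimates the variances internally.

Clearly $N_{Ex}\le N_{In}$. The upper bound below uses the following condition, for a fixed $K\ge1$.

**Condition (K).** We have $0<\delta\le1$, $0<\sigma\le K$ and $G((0,K])=1$. For each of the three survival processes, $\sigma/K\le\sigma_j\le K\sigma$ and $|\mu_{j,t}|\le K$ for all $t$.

## 3 Theoretical value of external variances

### 3.1 An example with a large gain

**Theorem 1.** *For an integer $m$, set*

$$
\Lambda=m^{11/14},\qquad \delta=\frac1{2\Lambda},\qquad \sigma=\sigma_{PL}=\sigma_J=\sigma_{SA}=\frac{\delta}{\sqrt m}.
$$

*Let $\tau=\delta$ with probability $1/m$, and $\tau=1/2$ otherwise. There are absolute constants $c,C>0$ such that, for all large $m$ and any linear predictors,*

$$
cm\le N_{Ex}\le Cm,\qquad N_{In}\ge \frac{c\,m^{11/7}}{(\log m)^{1/2}}.
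$$

*Moreover, $Cm$ cohorts still suffice if each external CV has a relative error of up to 50%.*

Every CV in this example is below 0.54. With fewer than $N_{In}$ cohorts, any estimator of $\log\psi_J$ based on the indices alone errs by at least $\delta/2$ with probability above $1/4$ at one of the two parameter values. This remains true when other parameters must also be estimated.

### 3.2 The largest possible gain

**Theorem 2.** *Under Condition (K), there is a constant $C_K$, depending only on $K$, such that*

$$
N_{In}\le C_K\,N_{Ex}\,\min\big\{N_{Ex}^{4/7},\ \Lambda^{8/11}\big\}\,\{\log(2+N_{Ex})\}^{27}.
$$

The power of the logarithm has not been optimized. With bounded survival predictors, the example satisfies Condition (K), and it has $\Lambda^{8/11}=m^{4/7}$. Hence neither $4/7$ nor $8/11$ can be lowered. In particular, over the models satisfying Condition (K),

$$
\limsup_{N_{Ex}\to\infty}\frac{\log N_{In}}{\log N_{Ex}}=\frac{11}{7}.
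$$

### 3.3 Origin of the exponent

The following heuristic explains the example and is not used in the proofs. Measure log abundance in units of $\delta$. In $m$ cohorts each stage has about one precise survey, and the population drifts by about one unit. With external variances, a few such periods therefore suffice.

Without them, one option is to average the ordinary surveys, which takes about $\Lambda^2$ cohorts. Another is to search for pairs of precise surveys. The ordinary surveys locate the population to within $r=(\Lambda^2/m)^{1/4}$. In each period they also place about $\kappa=m/\Lambda$ observations per unit length near it. One informative pair thus competes with about $r\kappa^2$ accidental close pairs, and detecting the excess takes

$$
m\,r\kappa^2=m^{11/4}\Lambda^{-3/2}
$$

cohorts. Both costs equal $m^{11/7}$ when $\Lambda=m^{11/14}$. Theorem 1 rules out a substantially better method, and Theorem 2 rules out a substantially harder model.

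## 4 Discussion

External variances do more than help to separate process variance from observation variance. In Theorem 1 the process variances and the distribution of observation variances are already known. The whole gain comes from learning which surveys were precise. No change of prior, error distribution or fitting algorithm can recover it.

Theorem 2 shows that a polynomial gain requires a wide range of survey precisions. The simulations of Polansky et al. have $\Lambda\approx8$, so their modest gain is qualitatively consistent with it. Our constants are not sharp enough to give numerical predictions for 20 cohorts.

The example has a shrinking bias difference. This is unavoidable, because under Condition (K) a simple average succeeds with $C_K/\delta^2$ cohorts.

The upper bounds assume known state process parameters, and the test in Theorem 2 uses $G$. We do not claim that a fit with one observation variance per stage attains that bound. Stage-specific distributions $G$, variances that depend on abundance, and density dependence are not covered.

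## Appendix A: Preliminary facts

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A test with error sum at most $1/2$ exists exactly when the total variation distance satisfies $\mathrm{TV}\ge1/2$. We use these standard facts.

- $H$ is a metric, it cannot increase under data processing, and $H^2/2\le \mathrm{TV}\le H$.
- For product measures, $1-H^2/2$ is multiplicative and $H^2$ is subadditive.
- If an observed variable has the same law under both hypotheses, $H^2$ is the average of the conditional values of $H^2$.
- Shifting a smooth density with location Fisher information $I$ by $x$ gives $H^2\le Ix^2/4$.

Order the surveys in time. The increments of $X$ are then independent and centered. Each is a Lipschitz function of a standard normal variable $Z$, with constant $\sigma$ or $\sigma_j$. It is therefore sub-Gaussian with that parameter.

For a log survival rate with logit $V=\mu+\sigma_jZ$, the logarithmic derivative of the density is $e^V-(1+e^V)Z/\sigma_j$. Under Condition (K), every increment thus has location Fisher information at most $C_K/\sigma^2$.

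Auxiliary notation below is local to each appendix.

## Appendix B: Proof of Theorem 1

The two-point variance distribution follows Chierichetti et al. (2014) and Liang and Yuan (2020). We reduce the problem to one of tracking in Poisson clutter. Tracking likelihoods are known to be directed polymer partition functions (Kim and Lamacraft, 2024; McCulloch and Nahum, 2026). We use the martingale and second moment methods for such functions (Bolthausen, 1989), and a stopping argument of John–Nirenberg type.

Divide all observations by $\delta$, so that $\theta\in\{0,1\}$. A *precise* survey has error $\mathcal N(-\delta/2,1)$ and occurs with probability $p=1/m$. An *ordinary* survey has error $\mathcal N(-\Lambda/4,\Lambda^2)$. Put $\ell=\log m$, and let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Constants are absolute and $m$ is large.

### B.1 Testing with external variances

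A stretch of $m$ cohorts contains both a precise $PL$ survey and a precise $J$ survey with probability at least $(1-e^{-1})^2$. Given the variances, the difference of two such observations has mean $\theta$ and variance at most $2+4m/m=6$. Differences from disjoint stretches are independent, so Chebyshev's inequality gives $N_{Ex}\le Cm$. CVs with 50% errors still distinguish the two types of survey, so the same test remains available.

With $T\le m/10$ cohorts, there is no precise $J$ survey with probability at least 0.9. On that event, even after revealing $X$, we have $H^2\le T/(4\Lambda^2)=o(1)$. Hence $N_{Ex}>m/10$.

### B.2 Reduction to Poisson clutter

Now withhold the variances and take $T\le c_1m^{11/7}\ell^{-1/2}$. We show that $\mathrm{TV}<1/2$ when $c_1$ is small.

Reveal all survival rates and subtract their contribution. The four surveys of cohort $t$ then share a state $X_t$. This is a Gaussian random walk with $X_0=0$ and step variance $1/m$.

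Removing the shift $\theta a_j$ from the ordinary surveys changes the law by at most $T/(4\Lambda^2)=o(1)$ in $H^2$. We may therefore suppose that only precise surveys are shifted. If survey $i$, in cohort $t(i)$, is precise, it has conditional law $\mathcal N(X_{t(i)}+b_i,1)$, where

$$
b_i=-\delta/2+\theta a_i1\{t(i)\le T\}.
$$

Unshifted cohorts after $T$ may be added, since doing so cannot reduce $\mathrm{TV}$.

Set $\nu=1/(20\Lambda)$ and $q=0.1p/(1-e^{-0.1})$. In the *clutter experiment*, survey $i$ yields two objects, all independent given $X$:

- a number $V_i\sim \mathcal N(X_{t(i)},\Lambda^2/\ell^2)$;
- a point set $\Pi_i$, consisting of a Poisson process of intensity $\nu$ on $\mathbb R$ and, with probability $q$, one unlabelled target point drawn from $\mathcal N(X_{t(i)}+b_i,1)$.

The survey data can be simulated from this experiment with total variation error $o(1)$. Select a point of $\Pi_i\cap[V_i-\Lambda,V_i+\Lambda]$ uniformly at random, if there is one. Suppose first that the target is always treated as lying in this window. The number of Poisson points in the window has mean 0.1. So the target is selected with probability $q(1-e^{-0.1})/0.1=p$. Nothing is selected with probability $e_0=(1-q)e^{-0.1}$. A Poisson point is selected with probability $e_1=1-p-e_0\le0.11$.

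Let $f_0$ be the $\mathcal N(-\Lambda/4,\Lambda^2(1-\ell^{-2}))$ density, and $f_1$ the uniform density on $[-\Lambda,\Lambda]$. When nothing is selected, output $V_i$ plus a draw from

$$
\{(1-p)f_0-e_1f_1\}/e_0 .
$$

This is a density because $f_0\ge0.18/\Lambda$ on $[-\Lambda,\Lambda]$. The output has exactly the required mixture law. The actual rule differs from this one only when a target falls outside its window. That has probability $O(e^{-\ell^2/8})$ per survey, and hence $o(1)$ in total.

It remains to bound the distance between the hypotheses in the clutter experiment.

### B.3 Information in one block

Let $L$ be the largest even integer not exceeding $\Lambda\sqrt m/\ell$. For a large constant $C_1$, define

$$
r=\sqrt{L/m}\asymp m^{1/7}\ell^{-1/2},\qquad \lambda=q^2/\nu\asymp m^{-17/14},\qquad v=C_1\lambda mr=O(m^{-1/14}).
$$

Consider a block of cohorts, relabelled $0<t<2L$. Condition on its two endpoint states and on all $V_i$. Let $P_b$ be the conditional law of its point sets when the offsets are $b=(b_i)$.

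**Lemma 1.** *For any $b,b'$, we have $H^2(P_b,P_{b'})\le8v$, and the same holds for shorter blocks. If $d=b'-b$ takes values in $\{0,1\}$ and vanishes outside $L/2\le t\le3L/2$, then*

$$
H^2(P_b,P_{b'})\le CL\Big(\frac{\lambda^2m}{r}+\frac{\lambda}{r^3}\Big)+\frac Cm .\tag{2}
$$

*Proof.* **Step 1: second moments.** Let $A$ be the tridiagonal matrix of order $2L-1$ with diagonal entries 2 and adjacent entries $-1$. Its least eigenvalue is $4\sin^2(\pi/(4L))\ge L^{-2}$. The conditional path is Gaussian with precision matrix $mA+4\ell^2\Lambda^{-2}I$, which lies between $mA$ and $5mA$. Its covariance therefore satisfies $\Omega\succeq\Omega^0/5$, where $\Omega^0=(mA)^{-1}$ is the covariance of the random walk bridge.

Let $Q$ be the law of pure Poisson clutter. The likelihood ratio is

$$
Z_b=\frac{dP_b}{dQ}=E_X\prod_i\Big\{1-q+\frac q\nu\sum_{y\in\Pi_i}\gamma_1(y-X_{t(i)}-b_i)\Big\}.
$$

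Under $Q$, each factor has mean 1. Two factors built from the same $\Pi_i$, with centers $x$ and $x'$, have covariance $\lambda\gamma_2(x-x')$. Take independent paths $X,X'$ and expand over subsets $S$ of the surveys:

$$
E_QZ_bZ_{b'}=E\prod_i\{1+\lambda\gamma_2(X_{t(i)}-X'_{t(i)}-d_i)\}=\sum_S\lambda^{|S|}\gamma_{\Sigma_S}(d_S).
$$

Here $\Sigma_S=2(\Omega_S+I)$, where $\Omega_S$ is the covariance of $(X_{t(i)})_{i\in S}$. Since $1-e^{-x}\le x$,

$$
E_Q(Z_b-Z_{b'})^2\le\sum_S\lambda^{|S|}\gamma_{\Sigma_S}(0)\,d_S^\top\Sigma_S^{-1}d_S.\tag{3}
$$

**Step 2: the weights.** Let the surveys in $S$ have cohorts $t_1\le\dots\le t_k$. Put $t_0=0$, $t_{k+1}=2L$, $g_j=t_j-t_{j-1}$ and $u(g)=(1+g/m)^{-1/2}$.

Given its value at $t_{j-1}$, the bridge at $t_j$ has variance at least $\min(g_j,2L-t_j)/(2m)$. Writing $\det(\Omega^0_S+I)$ as a product of conditional variances gives

$$
\gamma_{\Sigma_S}(0)\le C^k\prod_{j=1}^k\{u(g_j)+u(2L-t_j)\}.
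$$

At most $4^k$ sets share a given sequence of cohorts. Their weights $\lambda^{|S|}\gamma_{\Sigma_S}(0)$ thus sum to at most $\prod_{j\le k}w(t_{j-1},t_j)$, where

$$
w(t,t')=C\lambda\{u(t'-t)+u(2L-t')\}.
$$

We have $\sum_{g\le2L}u(g)\le Cmr$ and $\sum_gu(g)^3\le Cm$. Using also $xy^2\le x^3+y^3$ for $x,y\ge0$, we obtain

$$
\sum_{t'\ge t}w(t,t')\le v,\qquad \sum_{t'\ge t}w(t,t')u(t'-t)^2\le C\lambda m.\tag{4}
$$

In particular, $E_QZ_b^2\le(1-v)^{-1}\le1+2v$. So $H^2(P_b,Q)\le2v$, which gives the first claim. The argument also applies to shorter blocks.

Let $\Gamma(t)$ be the total weight of the nonempty sequences ending at $t\in[L/2,3L/2]$. In such a sequence, a step of length $g$ has weight at most $C\lambda\{u(g)+u(L/2)\}$. These bounds sum over $g\le 2L$ to at most $v$. Among $k$ steps, one has length at least $L/(2k)$, and hence weight at most $C\lambda\sqrt k/r$. Choosing that step and summing over the lengths of the others gives

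$$
\Gamma(t)\le\sum_{k\ge1}Ck^{3/2}(\lambda/r)v^{k-1}\le C\lambda/r.\tag{5}
$$

**Step 3: the quadratic form.** Minimizing over paths with $x_0=x_{2L}=0$,

$$
d_S^\top(\Omega^0_S+I)^{-1}d_S=\min_x\Big\{m\sum_t(x_t-x_{t-1})^2+\sum_{i\in S}(d_i-x_{t(i)})^2\Big\}.
$$

Set $x_{t_j}=1$ if the $j$th survey has $d=1$ and both adjacent gaps are at least $m$. Otherwise set $x_{t_j}=0$. Interpolate linearly. We have $m/g\le2u(g)^2$ for $g\ge m$, and $1\le2u(g)^2$ for $g<m$. Therefore

$$
d_S^\top\Sigma_S^{-1}d_S\le C\sum_{j:\,L/2\le t_j\le3L/2}\{u(g_j)^2+u(g_{j+1})^2\}.
$$

Insert this in (3). For the terms containing $u(g_{j+1})^2$, either the sequence ends at $t_j$ or it continues. By (4) and (5), these terms total at most

$$
C\sum_{t=L/2}^{3L/2}\Gamma(t)\Big\{u(2L-t)^2+\frac{C\lambda m}{1-v}\Big\}\le CL\frac\lambda r\Big(\frac1{r^2}+\lambda m\Big).
$$

Reversing time gives the same bound for the terms containing $u(g_j)^2$. Thus

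$$
E_Q(Z_b-Z_{b'})^2\le CL(\lambda^2m/r+\lambda/r^3).\tag{6}
$$

**Step 4: small likelihood ratios.** Let $\mathcal F_i$ be generated by the first $i$ point sets, and put $M_i=E_Q(Z_b\mid\mathcal F_i)$. Then $M_i\ge(1-q)M_{i-1}\ge M_{i-1}/2$.

The ratio $Z_b/M_i$ is the average of the product of the remaining factors, under a law that reweights only the path up to cohort $t(i)$. Given that part of the path, the rest is Gaussian. Its precision is a principal submatrix of the one in Step 1, so it compares in the same way with a shorter bridge. A Gaussian density is largest at its mean. The expansion in Steps 1 and 2 therefore gives, for every history,

$$
E_Q\{(Z_b/M_i)^2\mid\mathcal F_i\}\le1+2v.
$$

By Doob's inequality, from any stopping time the conditional probability that $M$ later falls below half its current value is at most $8v$. At the first such fall, $M$ retains at least a quarter of that value. Iterating gives

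$$
Q(Z_b<4^{-14})\le(8v)^{14}\le C/m.
$$

Finally,

$$
(\sqrt{Z_b}-\sqrt{Z_{b'}})^2\le4^{14}(Z_b-Z_{b'})^2+1\{Z_b<4^{-14}\}.
$$

Together with (6), this proves (2). ∎

### B.4 Combining the blocks

Revealing a state next to a shifted survey would give away too much information, so we change the offsets in two steps. Let $I_k=((k-1)L,kL]$.

First change the offsets on the even intervals, and reveal $X$ at the midpoints of the odd intervals. Then change the offsets on the odd intervals, and reveal $X$ instead at the midpoints of the even intervals.

In each comparison, the revealed states and the $V_i$ have the same law under both hypotheses. Given these, the blocks are independent, and the point sets at the revealed cohorts are unaffected by the change. Each changed interval is the middle half of a block of length $2L$. The only exception is $I_1$, for which we use the bound $8v$.

Now $\lambda^2m/r\asymp m^{-11/7}\ell^{1/2}$, while $\lambda/r^3\asymp m^{-23/14}\ell^{3/2}$ is of smaller order. Also $L\asymp m^{9/7}/\ell$. By Lemma 1, each comparison has

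$$
H^2\le8v+C(T/L+1)\big(Lm^{-11/7}\ell^{1/2}+m^{-1}\big)\le Cc_1+o(1).
$$

For small $c_1$, the triangle inequality and Section B.2 give $\mathrm{TV}<1/2$. This proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Write $N=N_{Ex}$ and $\ell=\ell_0+\log N$. Constants $c,C$ depend only on $K$, and $\ell_0$ is a large constant chosen last.

The differences $Y_{J,t}-Y_{PL,t}$ are independent, with mean $\theta$ and bounded variance. Hence

$$
N\le N_{In}\le C/\delta^2.\tag{7}
$$

### C.1 Two reductions

The first lemma shows that a successful test with external variances requires enough precise surveys.

**Lemma 2.** *There are $p\in(0,1]$ and $b\ge\delta$ such that*

$$
P(\tau\le b)\ge p,\qquad \sigma^2\le pb^2,\qquad b^2/(p\delta^2)\le CN\ell.
$$

*Proof.* Put $W(s)=P(\tau\le s)$ and $\eta=c_2/(N\ell)$, with $c_2$ small. It suffices to find $s\ge\delta$ with

$$
W(s)\ge\eta s^2/\delta^2\quad\text{and}\quad W(s)^2\ge\eta\sigma^2/\delta^2.\tag{8}
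$$

We can then take $p=W(s)$ and $b=\delta\sqrt{p/\eta}\ge s$.

Suppose there is no such $s$. Let $s_0$ be the least $s\ge\delta$ with $W(s)s^2\ge\sigma^2$. For $s\ge s_0$, the first inequality in (8) implies the second, so the first fails. For $\delta\le s<s_0$, the second implies the first, so the second fails. It follows that

$$
\delta^2E(\tau^{-2};\tau\ge s_0)\le\int_\delta^\infty2\min(\eta,\delta^2/s^2)\frac{ds}s=\eta\log(e/\eta).\tag{9}
$$

Call a survey *sharp* if $\tau<s_0$, and let $q=P(\tau<s_0)$. If $s_0=\delta$, then $q\le\eta$. Otherwise $q^2\le\eta\sigma^2/\delta^2$.

Condition on the variances and number the surveys $1,\dots,4N$. Take any numbers $x_i$ with $x_0=0$. The alternative arises from the null by shifting increment $i$ by $\delta(x_i-x_{i-1})$ and error $i$ by $\delta(a_i-x_i)$. By Appendix A, the conditional distance satisfies

$$
H^2\le C\delta^2\Big\{\sigma^{-2}\sum_i(x_i-x_{i-1})^2+\sum_i(a_i-x_i)^2/\tau_i^2\Big\}.
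$$

Choose $x_i=a_i$ at sharp surveys, interpolate linearly, and keep $x$ constant after the last one. The second sum is controlled by (9).

If $q\le1/(100N)$, the first sum vanishes with probability at least 0.96. Otherwise $s_0>\delta$, and its expectation is at most

$$
\sum_{g=1}^{4N}(q+4Nq^2)/g\le CNq^2\ell\le CN\eta\ell\sigma^2/\delta^2.
$$

In either case, $\mathrm{TV}\le0.04+C\{N\eta(\ell+\log(e/\eta))\}^{1/2}$. This is below $1/2$ for small $c_2$, contradicting the definition of $N$. ∎

Call a possibly randomized test *invariant* if it is unchanged when a constant is added to all the observations it uses.

**Lemma 3.** *Let $\Delta$ be a positive integer multiple of $\delta$. Suppose that every stretch of $T_0$ cohorts admits an invariant test between two values of $\theta$ at distance $\Delta$, using only the indices and with error sum at most $1/2$. Then $N_{In}\le8T_0(\Delta/\delta)^2$.*

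*Proof.* Let $P_\theta$ be the law of the successive differences within a stretch. This is a translation family, so the triangle inequality gives $1/2\le H(P_0,P_\Delta)\le(\Delta/\delta)H(P_0,P_\delta)$. Disjoint stretches have independent differences. For $8(\Delta/\delta)^2$ stretches, we obtain $\mathrm{TV}\ge1-e^{-1}$. ∎

### C.2 Choice of scales

Take $p,b$ from Lemma 2. Let $B$ be the least multiple of $\delta$ with $B\ge\ell^5b$. Call $k=\lceil\ell^6/p\rceil$ consecutive cohorts an *epoch*. Then

$$
k\le CN\ell^7,\qquad k(B/\delta)^2\le CN\ell^{17}.\tag{10}
$$

Let $c_0$ be a small absolute constant. If $B^2/p\ge c_0$, then (7) gives $N_{In}\le CN\ell^{11}$, and we are done. Assume from now on that $B^2/p<c_0$.

Add independent $\mathcal N(-B^2/8,B^2/4)$ noise to every observation and divide by $B$. Reuse the symbols $Y,X,\theta,\varepsilon,\tau$ for the resulting quantities. Now

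$$
\varepsilon\mid\tau\sim \mathcal N(-B\tau^2/2,\tau^2),\qquad \tfrac12\le\tau\le\min(\Lambda,2K/B),\qquad P(\tau\le1)\ge p.
$$

The bound by $\Lambda$ holds because the original standard deviations are at most $\Lambda b$.

Put $n(s)=kP(\tau\le s)$. Let $h$ maximize $n(s)/s$ over $s\ge1$, and set $\kappa=n(h)/h$. Then

$$
\kappa\ge n(1)\ge\ell^6,\qquad \kappa h\le k,\qquad h\le\Lambda,\qquad Bh\le2K.\tag{11}
$$

Since $n(s)\le\min(\kappa s,k)$ for $s\ge1$, the density $f$ of $\varepsilon$ satisfies

$$
\|f\|_\infty\le E(1/\tau)=\frac1k\int_{1/2}^\infty\frac{n(s)}{s^2}\,ds\le\frac{C\kappa\ell}k.\tag{12}
$$

Over $L$ epochs, the squared sub-Gaussian parameters of the increments of $X$ sum to at most $4LkK^2\sigma^2/B^2\le CL\ell^{-4}$. The maximal inequality gives

$$
P\big(X\text{ moves more than }\sqrt L/8\text{ from its first value in those epochs}\big)\le2e^{-c\ell^4}.\tag{13}
$$

### C.3 Locating the population

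We use a smoothed version of the modal estimators cited in Section 1. An exponential weight removes the lognormal mean correction.

**Lemma 4.** *Let $1\le L\le h^2$ be an integer. The stage $j$ observations in $L$ consecutive epochs give a translation equivariant estimate $\hat x$ with the following property. With probability at least $1-e^{-c\ell^2}$, every state $X$ in those epochs satisfies*

$$
|\hat x-\theta a_j-X|\le\sqrt L+\ell^2\sqrt{h/(\kappa L)}.
$$

*Proof.* Let $J(y)=(1-y^2)_+^2$, and let $\bar Y$ be the mean of the $Lk$ observations. Take $\hat x$ to be the smallest maximizer of

$$
F(x)=\sum_te^{BY_t/2}J\{(Y_t-x)/h\}\quad\text{over}\quad B|x-\bar Y|\le4K^2.
$$

This estimate is equivariant. Condition on a path outside the exceptional event in (13). After a translation, $Y_t=x_t+\varepsilon_t$ with $|x_t|\le d:=\sqrt L/8\le h/8$. A Gaussian tail bound gives $B|\bar Y|\le4K^2$, except with probability $2e^{-c\ell^6}$. The search range then contains 0 and lies within $B|x|\le8K^2$.

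Write $J_s(y)=EJ(y+sZ)$ for a standard normal $Z$. Completing the square gives

$$
EF(x)=\sum_te^{Bx_t/2}\,E_\tau\big[e^{-B^2\tau^2/8}J_{\tau/h}\{(x_t-x)/h\}\big].
$$

Each $J_s$ is even and is nonincreasing on $[0,\infty)$. Moreover, $-J_s'(y)/y$ extends to a continuous, strictly positive function on $0\le y\le1/2$, $0\le s\le1$. It is therefore bounded below there. Put $z=\min(|x|/h,1)$. For $|x|\ge4d$, every $\tau$ contributes nonnegatively to $E\{F(0)-F(x)\}$. Keeping only $\tau\le h$ gives

$$
E\{F(0)-F(x)\}\ge cL\kappa h\,z^2.\tag{14}
$$

By (12), an interval of length at most $4h$ has expected count at most $CL\kappa h\ell$. Divide the line into $Lk\le k^3$ cells, each with expected count one. Apply Bernstein's inequality to unions of consecutive cells, and sandwich each interval between two such unions. Except with probability $e^{-c\ell^2}$, all intervals of length at most $4h$ then have counts within $C\ell^{3/2}\sqrt{L\kappa h}$ of their expectations.

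For $x$ in the search range, consider the function $y\mapsto e^{By/2}[J(y/h)-J\{(y-x)/h\}]$. It has total variation at most $Cz$ and is supported on at most two such intervals. Integration by parts shows that, simultaneously for these $x$, the difference $F(0)-F(x)$ is within $Cz\ell^{3/2}\sqrt{L\kappa h}$ of its mean.

By (14), $F(x)<F(0)$ whenever $|x|\ge4d$ and $z>C\ell^{3/2}/\sqrt{L\kappa h}$. This threshold is below 1 by (11). Hence $|\hat x|\le\max\{4d,\,C\ell^{3/2}\sqrt{h/(\kappa L)}\}$. Adding $d$ proves the lemma. ∎

Apply Lemma 4 with $L=1$ to stages $PL$ and $J$. The difference of the two estimates is invariant, and with high probability it lies within $2+2\ell^2\sqrt{h/\kappa}$ of $\theta$. Lemma 3 and (10) give

$$
N_{In}\le CN\ell^{21}(1+h/\kappa).\tag{15}
$$

This proves the theorem if $h\le\kappa$.

### C.4 Detecting precise pairs

Assume $h>\kappa$. Let $s$ maximize $n(s)/s^2$ over $s\ge1$, and put $w=P(\tau\le s)$. Maximality gives

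$$
n(s)\ge s^2,\qquad P(\tau\le xs)\le x^2w\ \ (x\ge1),\qquad s^2\le1/p.\tag{16}
$$

In particular, $sB\le\sqrt{c_0}$. Define

$$
r=(h/\kappa)^{1/4},\qquad L=\lceil r^2\rceil\le h^2,\qquad R=\ell^3rs,\qquad M=\lceil\ell^6r\kappa^2\rceil.
$$

We test $\theta=-1/2$ against $\theta=1/2$ using $L+M$ epochs. For each of the last $M$ epochs, compute $\hat x$ from the adult observations in that epoch and the preceding $L-1$ epochs.

Since $\log M\le C\ell$, Lemma 4 and (13) show that two properties hold in all $M$ epochs with probability at least 0.99. Every state in an epoch is within $3\ell^2r$ of its $\hat x$. Any two states in the same epoch differ by at most $1/4$. Condition on states and adult observations with these properties. The $PL$ and $J$ errors remain independent, with density $f$.

Let $\alpha$ and $\beta$ be independent and uniform on $[2/s,3/s]$ and $[-1/R,1/R]$, respectively. For each epoch put

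$$
\Psi(y,y')=E_{\alpha,\beta}\big[\cos\{\beta(y+y'-2\hat x)\}\sin\{\alpha(y'-y)\}\big].
$$

The test uses the sign of the invariant statistic

$$
S=\sum_{\text{epochs}}\ \sum_{t,t'\text{ in the epoch}}\Psi(Y_{PL,t},Y_{J,t'}).
$$

**Mean.** The characteristic function of $\varepsilon$ is $g(\omega)=E\exp(-iB\omega\tau^2/2-\omega^2\tau^2/2)$. For $1/s\le\omega\le4/s$, the growth bound in (16) gives

$$
e^{-8}w\le Ee^{-\omega^2\tau^2/2}\le Cw,\qquad |g(\omega)-Ee^{-\omega^2\tau^2/2}|\le CsBw,
$$

with absolute constants. For small $c_0$, we thus have $|g(\omega)|\asymp w$ and $|\arg g(\omega)|\le0.1$. Both $\alpha+\beta$ and $\alpha-\beta$ lie in this frequency range.

Let $x=X_{PL,t}$ and $x'=X_{J,t'}+\theta$. By the symmetry of $\beta$,

$$
E\Psi(x+\varepsilon,x'+\varepsilon')=E_{\alpha,\beta}\Big[\sin\{\alpha(x'-x)\}\operatorname{Re}\big\{e^{i\beta(x+x'-2\hat x)}g(\alpha+\beta)\overline{g(\alpha-\beta)}\big\}\Big].
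$$

Here $|\beta(x+x'-2\hat x)|\le7/\ell$, so the real part is at least $cw^2$. For $\theta=\pm1/2$ we have $\pm(x'-x)\in[1/4,3/4]$, so $\pm\sin\{\alpha(x'-x)\}\ge c/s$. Therefore

$$
\pm ES\ge cM\,n(s)^2/s.\tag{17}
$$

**Variance.** Plancherel's identity gives $\iint\Psi^2\le CRs$. Each term of $S$ therefore has variance at most $C\|f\|_\infty^2Rs$.

Averaging over one of the two errors inserts a factor of modulus $|g(\alpha\pm\beta)|\le Cw$ into the Fourier representation of $\Psi$. Plancherel's identity in $\alpha$, followed by Minkowski's inequality in $\beta$, gives

$$
\int\{E\Psi(y,x'+\varepsilon')\}^2\,dy\le Csw^2.
$$

The same bound holds with the arguments exchanged. By Cauchy–Schwarz, two terms sharing exactly one observation have covariance at most $C\|f\|_\infty sw^2$. There are at most $2k^3$ such ordered pairs per epoch, and terms sharing no observation are independent. By (12),

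$$
\operatorname{Var}S\le CM\{\kappa^2\ell^2Rs+\kappa\ell s\,n(s)^2\}.
$$

Combining this with (16) and (17) gives

$$
\frac{\operatorname{Var}S}{(ES)^2}\le\frac CM\Big\{\frac{\ell^5r\kappa^2s^4}{n(s)^4}+\frac{\kappa\ell s^3}{n(s)^2}\Big\}\le\frac C\ell .
$$

By Chebyshev's inequality, the error probabilities sum to less than $1/2$. In the original units the two hypotheses are a distance $B$ apart. Lemma 3 and (10) yield

$$
N_{In}\le CN\ell^{23}\big\{(h/\kappa)^{1/2}+h^{1/4}\kappa^{7/4}\big\}.\tag{18}
$$

### C.5 Combining the two tests

Put $U=h/\kappa$ and $V=h^{1/4}\kappa^{7/4}$. Equations (15) and (18) give

$$
N_{In}\le CN\ell^{23}\{\sqrt h+\min(U,V)\}.
$$

By (11),

$$
\min(U,V)\le U^{3/7}V^{4/7}=(\kappa h)^{4/7}\le k^{4/7},
$$

$$
\min(U,V)\le U^{7/11}V^{4/11}=h^{8/11}\le\Lambda^{8/11}.
$$

The term $\sqrt h$ obeys both final bounds as well. By (10), $k^{4/7}\le CN^{4/7}\ell^4$. This proves Theorem 2. ∎

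## References

Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics* 123, 529–534.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *Proceedings of SODA*.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proceedings of STOC*. arXiv:2312.02417.

Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 59. arXiv:2010.11537.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

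Kim, S. W. P. and Lamacraft, A. (2024). The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.

Knape, J., Besbeas, P. and de Valpine, P. (2013). Using uncertainty estimates in analyses of population time series. *Ecology* 94, 2097–2107.

Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *Proceedings of COLT*. arXiv:2007.05557.

McCulloch, E. and Nahum, A. (2026). Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. *Information and Inference* 11.

Polansky, L., Newman, K. B. and Mitchell, L. (2021). Improving inference for nonlinear state-space models of animal population dynamics given biased sequential life stage data. *Biometrics* 77, 352–361. arXiv:1909.09111.
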